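# The Minimax Rate of Replicable Convex Optimization in Sign-Invariant Geometries, at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is ρ-replicable if two runs on independent samples, with a shared random seed, return the same hypothesis with probability at least $1-\rho$. We determine the minimax excess risk of replicable learning with convex Lipschitz losses whenever the domain and the norm are invariant under coordinate sign changes. The answer is an explicit geometric quantity. It is correct up to a factor $\mathrm{polylog}(dn)$ for every dimension $d$, every sample size $n$, and every ρ below a universal constant. For convex problems with bounded risk and no symmetry, we give a reduction. Any learner that works on intersections of the domain with cubes becomes replicable after $\widetilde O(d/\rho^2)$ calls, with a logarithmic loss in accuracy. These two algorithms are not efficient. An efficient version of the reduction makes $\widetilde O(d^2/\rho^2)$ calls and has excess risk $\widetilde O(d/(\rho\sqrt n))$ on the Euclidean ball. This answers a question of Arora and Zhang (2026), whose efficient algorithm has rate $n^{-1/4}$.

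## 1 Introduction

Retraining a model on fresh data usually changes it, which makes a reported result hard to verify. Impagliazzo et al. (2022) proposed *replicability* as a remedy: once the random seed is fixed, a fresh sample should almost always lead to exactly the same output.

Arora and Zhang (2026) studied this requirement in stochastic optimization. For convex Lipschitz losses in Euclidean space, they obtained excess risk $\widetilde O(d^{3/2}/(\rho\sqrt n))$ in exponential time and $\widetilde O(\sqrt{d/\rho}\;n^{-1/4})$ in polynomial time. They asked whether the rate $n^{-1/2}$ can be reached efficiently, and how tight lower bounds depend on the structure of the problem.

In convex optimization, that structure is a domain together with the norm in which the losses are Lipschitz. We prove the following results.

- **Minimax rates:** For every sign-invariant domain and norm, and ρ below a universal constant, the minimax risk is $\widetilde\Theta(\Psi(\rho^2n))$ for an explicit profile Ψ (Theorem 3.2). This class includes $\ell_p$ balls, boxes, and weighted, mixed and group norms. No relation between $n$ and $d$ is assumed.

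- **A general reduction:** For a bounded convex risk, a learner that accepts cube constraints can be made replicable with $\widetilde O(d/\rho^2)$ calls and a logarithmic loss in accuracy (Section 3.1).

- **Efficient optimization:** In the Euclidean setting, excess risk $\widetilde O(d/(\rho\sqrt n))$ is achievable in polynomial time (Remark 1).

- **Arbitrary norms:** On the unit ball of any norm, small constant excess risk requires $\Omega(d/\rho^2)$ samples when ρ is small. Up to a logarithmic loss in accuracy, $\widetilde O(d/\rho^2)$ times the ordinary sample complexity suffices (Section 3.5).

Table 1 evaluates the profile in several cases. Depending on the geometry, the optimal rate can be essentially dimension-free, or can pass through several exponents as $n$ grows.

**Table 1:** Minimax excess risk for 1-Lipschitz convex losses, up to factors polylogarithmic in $dn$. Here $N=\rho^2n\ge1$ and ρ is at most a universal constant.

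| Domain | Norm | Excess risk |
|---|---|---|
| Any sign-invariant body | Any sign-invariant norm | $\Psi(N)$ |
| $B_p$, $1\le p\le2$ | $\ell_p$ | $\min\{1,\sqrt{d/N}\}$ |
| $B_p$, $2\le p\le\infty$ | $\ell_p$ | $\min\{1,(d/N)^{1/p},d^{1-1/p}/\sqrt N\}$ |
| $B_p$, $1\le p\le2$ | $\ell_2$ | $\min\{d,N\}^{1-1/p}/\sqrt N$ |
| $B_2$ | $\ell_\infty$ | $\min\{N^{-1/4},\sqrt{d/N}\}$ |
| $B_\infty\cap sB_1$, $s\in[d]$ | Its own norm | $\min\{1,(s+\sqrt d)/\sqrt N\}$ |

## 2 Problem Setup and Preliminaries

Fix a convex body $\mathcal H\subset\mathbb R^d$ and a norm $\|\cdot\|$ with dual unit ball $\mathcal G$. An example $z$ reveals a convex loss $\ell(\cdot,z)$ on $\mathcal H$ that is 1-Lipschitz in this norm. The risk is $L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$.

**Definition 2.1** (Replicability; Impagliazzo et al., 2022). *A learner $\mathcal A$ is ρ-replicable if, for every $\mathcal D$, independent samples $S,S'\sim\mathcal D^n$ and a shared seed ω satisfy $\mathbb P[\mathcal A(S;\omega)\ne\mathcal A(S';\omega)]\le\rho$.*

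The minimax excess risk is
$$\mathcal R_\rho(n)=\inf_{\mathcal A}\sup_{\mathcal D}\Big(\mathbb E\,L_{\mathcal D}(\mathcal A(S;\omega))-\min_{\mathcal H}L_{\mathcal D}\Big),$$
where $\mathcal A$ ranges over ρ-replicable learners with outputs in $\mathcal H$, and $\mathcal D$ over all distributions of such losses.

We write $B_p$ for the $\ell_p$ unit ball and $x\circ g$ for the coordinatewise product. The vector $x_I$ equals $x$ on $I$ and zero elsewhere. The letters $c,C$ denote positive universal constants.

A set or norm is *sign-invariant* if flipping the signs of coordinates leaves it unchanged. If a sign-invariant convex set contains $x$, it contains every $y$ with $|y_i|\le|x_i|$ for all $i$. Likewise, sign-invariant norms are monotone in the absolute values of the coordinates.

**Replicability Mechanisms.** We use two known rounding schemes. The first is correlated sampling from the density used by Kindler et al. (2012). The second is a randomly shifted grid.

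**Lemma 2.2** (Rounding). *For $\theta>0$ and inputs in a given bounded set, there is a random map $R_\theta$ such that $\|R_\theta(x)-x\|_\infty\le\theta$ and*
$$\mathbb P[R_\theta(x)\ne R_\theta(y)]\le\pi\|x-y\|_2/\theta .$$
*There is also a map computable with $O(d)$ operations that satisfies these bounds with $\sqrt d/2$ in place of π.*

Suppose two runs each average $M$ independent vectors, drawn from the same laws and lying in a common Euclidean ball of radius $w$. Their averages have expected squared distance at most $2w^2/M$. If they round with the first map and a fresh shared seed, then
$$\mathbb P[\text{the rounded averages differ}]\le\frac{\pi w}{\theta}\sqrt{\frac2M}.\tag{1}$$

**Related Work.** The closest work is Arora and Zhang (2026), which proves upper bounds in Euclidean geometry. Hopkins et al. (2024) related replicable mean estimation to isoperimetry, and our lower bound follows their geometric viewpoint. Banihashem et al. (2026) gave near-optimal composition bounds for replicable algorithms.

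Bun et al. (2023) convert private learners into replicable ones at a quadratic cost. Bounds can therefore be imported from private optimization (Talwar et al., 2014; Gopi et al., 2023), but those bounds do not give our rates. For fixed $p>2$ and constant accuracy, the bound of Gopi et al. leads to about $d^{2-2/p}$ samples, whereas we use $\widetilde O(d)$. Voitovych et al. (2025) proved a private lower bound with the shape of our $\ell_p$ rate and left the optimal private rate open. Their sparse instances are the nearest relatives of ours.

Our algorithms use sample-and-aggregate (Nissim et al., 2007) and iterative localization (Feldman et al., 2020; Biswas et al., 2020). They also use the shrinkage property of soft thresholding (Donoho, 1995) and sequential Rademacher complexity (Rakhlin et al., 2015). Levy and Duchi (2019) studied sign-invariant geometries without replicability.

## 3 Main Results and Techniques

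The rate is governed by the following configurations.

**Definition 3.1** (Arrays). *An $(m,r,\gamma)$-array, where $m,r\ge1$ and $\gamma>0$, consists of a point $x\in\mathcal H$, disjoint sets $I_1,\dots,I_m\subseteq[d]$ of size $r$, and vectors $g_1,\dots,g_m\in\mathcal G$ such that $|x_i\,g_{j,i}|\ge\gamma/r$ for all $j$ and all $i\in I_j$. The array profile is*
$$\Psi(N)=\sup\Big\{\gamma\,\min\big(1,\,m\sqrt{r/N}\big)\ :\ \text{an }(m,r,\gamma)\text{-array exists}\Big\}.$$

An array encodes $mr$ unknown coins, of which one example flips $r$. Flipping a typical coin once takes $m$ examples. Replicability multiplies this by the number of coins, which explains the scale $N=m^2r$. Our main theorem says that arrays are the only obstruction.

**Theorem 3.2** (Minimax Rate). *There is a universal $\rho_0>0$ such that, if $\mathcal H$ and $\|\cdot\|$ are sign-invariant, then for all $n\ge1$ and $0<\rho\le\rho_0$,*
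$$c\,\Psi(\rho^2n)\ \le\ \mathcal R_\rho(n)\ \le\ C\log^9(2dn)\,\Psi(\rho^2n).$$

Section 3.1 introduces the basic step, which shrinks the search region by averaging the outputs of an ordinary learner. Its cost is the number of coordinates being located times that learner's sample size.

Sections 3.2 and 3.3 arrange that these two factors are never large together. Phase $k$ locates about $k$ coordinates using a learner with $N/k$ examples, and leaves a problem that can be learned from half as many examples. Every phase therefore costs about $N$ examples. Section 3.4 proves the lower bound.

### 3.1 General Convex Problems

In this subsection we need neither symmetry nor Lipschitz continuity. We assume only that $L_{\mathcal D}$ is convex and varies by at most 1 on $\mathcal H$. Choose affine coordinates in which $B_\infty\subseteq\mathcal H\subseteq\kappa B_\infty$. By John's theorem, one can take $\kappa\le d^{3/2}$.

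An *ε-solver* receives a nonempty set $\mathcal K=\mathcal H\cap(y+\theta B_\infty)$ and fresh data. It returns a point of $\mathcal K$ with expected risk at most $\inf_{\mathcal K}L_{\mathcal D}+\epsilon$. It need not be stable in any sense.

**Algorithm 1** Cube Halving

1. Set $y_0=0$ and $\theta_t=2^{-t}\kappa$.
2. For $t=1,\dots,T$:
   - Call the solver $M$ times on $\mathcal K_{t-1}=\mathcal H\cap(y_{t-1}+\theta_{t-1}B_\infty)$.
   - Let $\bar h_t$ be the average output, and set $y_t=R_{\theta_t}(\bar h_t)$.
3. Return $y_T/(1+\theta_T)$.

**Theorem 3.3** (General Reduction). *Let $0<\epsilon\le1/2$ and $T=\lceil\log_2(\kappa/\epsilon)\rceil$. With $M=\lceil8\pi^2dT^2/\rho^2\rceil$, Algorithm 1 is ρ-replicable and has expected excess risk at most $(T+1)\epsilon$. With grid rounding, the same holds for $M=\lceil2d^2T^2/\rho^2\rceil$.*

*Proof.* Suppose two runs agree before round $t$. Condition on the past and on any coins used by the solver. Apply (1) with $w=2\theta_t\sqrt d$. The runs differ in round $t$ with probability at most $2\pi\sqrt{2d/M}\le\rho/T$. For the grid, the bound is $d\sqrt{2/M}\le\rho/T$. Summing over rounds proves replicability.

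The rounding guarantee gives $\bar h_t\in\mathcal K_t$. By convexity,
$$\mathbb E\inf_{\mathcal K_t}L_{\mathcal D}\le\mathbb E\,L_{\mathcal D}(\bar h_t)\le\mathbb E\inf_{\mathcal K_{t-1}}L_{\mathcal D}+\epsilon .$$
So $\bar h_T$ has expected excess risk at most $T\epsilon$. Finally, $y_T=\bar h_T+\theta_Tu$ for some $u\in B_\infty\subseteq\mathcal H$. The output is a convex combination of $\bar h_T$ and $u$ that puts weight at most $\theta_T\le\epsilon$ on $u$. □

**Remark 1** (Efficient Euclidean Rate). Take $L$-Lipschitz convex losses on a Euclidean ball of radius $B$. On any closed convex subset, $m$ steps of averaged projected stochastic subgradient descent have excess risk $O(LB/\sqrt m)$. Theorem 3.3 with grid rounding gives excess risk
$$O\!\left(\frac{LB\,d\,\log^{5/2}(2dn)}{\rho\sqrt n}\right).$$
Each example costs one subgradient and one projection onto the intersection of a ball and a cube. This answers the first open question of Arora and Zhang (2026).

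### 3.2 Sparse Approximation and Local Learning

From here through Section 3.4, the geometry is sign-invariant. Both $\mathcal R_\rho$ and Ψ are unchanged by rescaling coordinates, and both scale linearly with the norm. We may therefore assume $B_1\subseteq\mathcal H\subseteq B_\infty$ and $\max_i\|e_i\|=1$. Then $\|x\|\le\|x\|_1$, $\mathcal G\subseteq B_\infty$, and a $(1,1,1)$-array exists.

Let $\lambda=\lceil\log_2(2dn)\rceil$. In Sections 3.2 and 3.3, let $N$ be the largest power of two not exceeding $\max\{1,\rho^2n/(640\lambda^7)\}$. Put
$$\psi=\Psi(N),\qquad\tau=2\lambda\psi .$$
The $(1,1,1)$-array gives
$$d\,2^{-\lambda}\le N^{-1/2}\le\psi\le\tau.\tag{2}$$

For $k\ge1$, define the sign-invariant norm
$$\|x\|_{[k]}=\max_{g\in\mathcal G}\ \min_{x\circ g=u+v}\Big(\|u\|_1+\frac{k}{\sqrt N}\|v\|_2\Big),$$
and let $\mathcal B_k$ be its unit ball. Taking $v=0$ shows that $\|x\|_{[k]}\le\|x\|$. The profile controls sparse approximation in each of these norms.

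**Lemma 3.4** (Sparse Approximation). *For every $x\in\mathcal H$ and $k\ge1$, there is a set $I$ with $|I|\le\lambda k$ and $\|x_{I^c}\|_{[k]}\le\tau$. For $k=1$, one can take $I=\varnothing$.*

*Proof.* For each power of two $r\le d$, set $\gamma_r=2\psi\max\{1,\sqrt{Nr}/k\}$. Call a set of $r$ coordinates an *$r$-block* if some $g\in\mathcal G$ satisfies $|x_ig_i|\ge\gamma_r/r$ throughout it.

Choose a maximal disjoint family of $r$-blocks, and let $m$ be its size. If $m\ge1$, the family is an array, so $\gamma_r\min(1,m\sqrt{r/N})\le\psi$. Since $\gamma_r>\psi$, this forces
$$m\sqrt{r/N}\le\frac{\psi}{\gamma_r}\le\frac{k}{2\sqrt{Nr}},$$
that is, $mr\le k/2$. Let $I$ be the union of the chosen blocks over all $r$. Then $|I|\le\lambda k$, and $I$ is empty when $k=1$.

Fix $g\in\mathcal G$ and sort the entries of $x_{I^c}\circ g$ by decreasing absolute value. By maximality, the entry of rank $r$ is at most $\gamma_r/r$ in absolute value. The entries with ranks in $[r,2r)$ thus have $\ell_1$ norm at most $\gamma_r$ and $\ell_2$ norm at most $\gamma_r/\sqrt r$. Assign them to $u$ if $\sqrt{Nr}\le k$, and to $v$ otherwise. In either case they cost at most $2\psi$, and there are at most λ groups. □

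Call a nonempty compact convex set $\mathcal K\subseteq\mathcal H$ *$k$-small* if its diameter in $\|\cdot\|_{[k]}$ is at most $4\lambda\tau$. By Lemma 3.4, $\mathcal H$ is 1-small. As $k$ grows, $k$-small sets become easier to learn.

**Lemma 3.5** (Local Learning). *Let $k\le N$ be a power of two, and let $\mathcal K$ be $k$-small.*

1. *There is a learner that uses $N/k$ examples and returns a point of $\mathcal K$ with expected risk at most $\min_{\mathcal K}L_{\mathcal D}+C\lambda^2\tau$.*
2. *If $k=N$, the diameter of $\mathcal K$ in $\|\cdot\|$ is at most $16\lambda^{3/2}\tau$.*

*Proof sketch.* The regret of online linear optimization over $\mathcal K$ is controlled by sums $\sum_i|x_i|(\sum_tg_{t,i}^2)^{1/2}$, where $2x$ is a difference of points of $\mathcal K$. We split the coordinates by applying Lemma 3.4 at $2k,4k,\dots$, and bound each part by Cauchy–Schwarz. The full proof is in Appendix A.2. □

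### 3.3 The Minimax Algorithm

Phase $k$ turns a $k$-small set into a $2k$-small one. It writes each candidate as the sum of a shared center, a vector in a shrinking Euclidean ball, and a vector that is small in $\|\cdot\|_{[2k]}$. Only the second part is averaged and rounded.

Let $\mathrm{soft}_\theta$ denote soft thresholding, which replaces each coordinate $y_i$ by the point of $[y_i-\theta,y_i+\theta]$ nearest to zero.

**Algorithm 2** Sparse Halving

1. Set $\mathcal K=\mathcal H$ and $w_t=2^{-t}\sqrt d$.
2. For each power of two $k<N$, in increasing order:
   - Set $y_0=0$ and $M=\lceil64\pi^2\lambda^5k/\rho^2\rceil$. Throughout the phase, write
   $$\mathcal K_t=\mathcal K\cap\big(y_t+(\mathcal H\cap w_tB_2)+t\tau\mathcal B_{2k}\big).$$
   - For $t=0,\dots,\lambda-1$:
     - Run the learner of Lemma 3.5 on $\mathcal K_t$, $M$ times, on fresh samples of size $N/k$.
     - Write each output as $y_t+a+b$ with $a\in\mathcal H\cap w_tB_2$ and $b\in t\tau\mathcal B_{2k}$, choosing $a$ of least Euclidean norm. Let $\bar a$ be the average of the vectors $a$.
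     - Set $\theta=w_t/(4\sqrt{2\lambda k})$ and $y_{t+1}=y_t+\mathrm{soft}_\theta(R_\theta(\bar a))$.
   - Replace $\mathcal K$ by $\mathcal K_\lambda$.
3. Return the point of $\mathcal K$ with least Euclidean norm.

**Lemma 3.6** (Invariant). *Suppose $\mathcal K$ is $k$-small at the start of phase $k$. Then $\mathcal K_0=\mathcal K$, the average $\bar h$ of the outputs in round $t$ lies in $\mathcal K_{t+1}$, and $\mathcal K_\lambda$ is $2k$-small.*

*Proof.* The first claim holds because $\mathcal H\subseteq\sqrt d\,B_2$.

By convexity, $\bar h\in\mathcal K$ and $\bar h=y_t+\bar a+\bar b$, where $\bar a\in\mathcal H$ and $\|\bar b\|_{[2k]}\le t\tau$. The interval of radius θ around $R_\theta(\bar a)_i$ contains $\bar a_i$. Its point nearest to zero therefore lies between $0$ and $\bar a_i$, within $2\theta$ of $\bar a_i$. So the residual $x=\bar a-\mathrm{soft}_\theta(R_\theta(\bar a))$ satisfies
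$$|x_i|\le\min\{|\bar a_i|,2\theta\}\quad\text{for all }i.$$
In particular, $x\in\mathcal H$.

Apply Lemma 3.4 to $x$ with parameter $2k$. It gives a set $I$ with
$$x_I\in\mathcal H,\qquad\|x_I\|_2\le2\theta\sqrt{2\lambda k}=w_{t+1},\qquad\|x_{I^c}\|_{[2k]}\le\tau .$$
Hence $\bar h=y_{t+1}+x_I+(x_{I^c}+\bar b)\in\mathcal K_{t+1}$. Each $\mathcal K_t$ is thus a nonempty compact convex subset of $\mathcal K$, so it is $k$-small and the calls to the learner are valid.

Finally, every $a\in w_\lambda B_2$ satisfies $\|a\|_{[2k]}\le\|a\|_1\le d2^{-\lambda}\le\tau$, by (2). Therefore $\mathcal K_\lambda\subseteq y_\lambda+2\lambda\tau\mathcal B_{2k}$. □

**Proposition 3.7** (Replicability). *Algorithm 2 is ρ-replicable and uses at most $n$ examples.*

*Proof.* The rounded vectors determine all the sets and the output. If two runs agree before a round, then by (1) they differ in that round with probability at most
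$$\pi\cdot4\sqrt{2\lambda k}\cdot\sqrt{2/M}=8\pi\sqrt{\lambda k/M}\le\rho/\lambda^2 .$$
There are at most $\lambda^2$ rounds. Each uses $MN/k\le640\lambda^5N/\rho^2$ examples, so the total is at most $n$ when $N\ge2$. When $N=1$ there are no rounds. □

**Proposition 3.8** (Excess Risk). *The expected excess risk of Algorithm 2 is at most $C\lambda^{17/2}\,\Psi(\rho^2n)$.*

*Proof.* By Lemmas 3.5 and 3.6 and convexity, each round satisfies
$$\mathbb E\min_{\mathcal K_{t+1}}L_{\mathcal D}\le\mathbb E\,L_{\mathcal D}(\bar h)\le\mathbb E\min_{\mathcal K_t}L_{\mathcal D}+C\lambda^2\tau .$$
The final set is $N$-small, so the risk varies on it by at most $16\lambda^{3/2}\tau$. The total excess risk is $O(\lambda^4\tau)=O(\lambda^5\Psi(N))$.

By definition, $\Psi(N)\le\max\{1,\sqrt{N'/N}\}\,\Psi(N')$ for every $N'>0$. Take $N'=\rho^2n$ and use $N'/N\le1280\lambda^7$. □

### 3.4 Lower Bound

**Proposition 3.9.** *If an $(m,r,\gamma)$-array exists and $\rho\le\rho_0$, then*
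$$\mathcal R_\rho(n)\ge c\,\gamma\min\Big\{1,\frac{m\sqrt r}{\rho\sqrt n}\Big\}.$$

*Proof sketch.* Put a biased coin on each of the $mr$ coordinates of the array, and use the absolute loss. An accurate learner finds most of the signs of the biases. Under a Gaussian prior, a constant fraction of its probability then goes to sign patterns that are individually exponentially unlikely. By Borell's theorem, such small regions of the data space are sensitive to resampling. The full proof is in Appendix A.3. □

Propositions 3.7–3.9 prove Theorem 3.2.

### 3.5 Applications

If the geometry is also permutation-invariant, the profile depends on just two sequences. Let $\mathbf 1_k$ have $k$ coordinates equal to one and the rest zero. Let $\|\cdot\|_{\mathcal H}$ be the norm with unit ball $\mathcal H$.

**Corollary 3.10** (Symmetric Geometries). *If $\mathcal H$ and $\|\cdot\|$ are invariant under sign changes and permutations, then for every $N>0$, within a factor of 9,*
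$$\Psi(N)\asymp\max_{mr\le d}\ \frac{\|\mathbf 1_r\|}{\|\mathbf 1_{mr}\|_{\mathcal H}}\,\min\big\{1,m\sqrt{r/N}\big\}.$$
*In particular, the rates in Table 1 hold.*

Without symmetry, the reduction and the lower bound still apply.

**Corollary 3.11** (Arbitrary Norms). *Let $\mathcal H$ be the unit ball of an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, and let $\rho\le\rho_0$.*

1. *For every $n$, $\mathcal R_\rho(n)\ge c\min\{1,\sqrt d/(\rho\sqrt n)\}$.*
2. *Suppose some learner, replicable or not, has expected excess risk at most $\epsilon\le1/2$ for every $\mathcal D$ from $m$ examples. Then $\mathcal R_\rho(n)\le C\epsilon\log(d/\epsilon)$ whenever $n\ge Cdm\log^3(d/\epsilon)/\rho^2$.*

**Remark 2** (When the Factor $d$ Is Necessary). On the Euclidean ball, ordinary learning takes $O(\epsilon^{-2})$ examples, so the factor $d/\rho^2$ in Theorem 3.3 is optimal up to logarithms. In other geometries it can be avoided. For Euclidean-Lipschitz losses on $B_1$, Table 1 gives the rate $\widetilde\Theta(1/(\rho\sqrt n))$.

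## 4 Discussion and Conclusion

For sign-invariant geometries, one family of coin problems accounts for the cost of replicable convex optimization at every sample size, up to logarithms. The main theorem is statistical: we make no efficiency claim for Algorithm 2, and we have not optimized its logarithmic factors. For general norms, the two bounds in Corollary 3.11 need not match.

**Open questions.** (1) What replaces the array profile in geometries without sign symmetry? (2) Can the minimax risk be characterized within a universal constant? (3) Does $\Psi(\varepsilon^2n^2)$ govern the error of approximately differentially private empirical risk minimization in all sign-invariant geometries?

**Conclusion.** A convex learner does not have to be stable to be made replicable. It is enough to agree, step by step, on smaller regions that still contain a good hypothesis. Choosing those regions by sparse approximation attains the minimax rate, up to logarithms, in every sign-invariant geometry.

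# Supplementary Materials

## A Detailed Proofs

We use the following extension twice. If $f$ is convex and 1-Lipschitz on a compact convex set $\mathcal K$, then
$$\bar f(h)=\min_{y\in\mathcal K}\big(f(y)+\|h-y\|\big)$$
is convex and 1-Lipschitz on $\mathbb R^d$, and equals $f$ on $\mathcal K$. In particular, $f$ has a subgradient in $\mathcal G$ at every point of $\mathcal K$.

### A.1 Missing Proof in Section 2

*Proof of Lemma 2.2.* Let $f(u)=\theta^{-1/2}\cos(\pi u/(2\theta))$ on $[-\theta,\theta]$, and let $f$ vanish elsewhere. Then
$$\int f^2=1,\qquad\int ff'=0,\qquad\int(f')^2=\Big(\frac{\pi}{2\theta}\Big)^2 .$$
Put $F_x(u)=\prod_if(u_i-x_i)$. The function $F_x^2$ is a probability density supported on $x+\theta B_\infty$. The derivative of $F_x$ in direction $v$ has $L^2$ norm $\pi\|v\|_2/(2\theta)$. By Cauchy–Schwarz, the total variation distance δ between $F_x^2$ and $F_y^2$ satisfies
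$$\delta=\frac12\int|F_x-F_y|(F_x+F_y)\le\|F_x-F_y\|_{L^2}\le\frac{\pi\|x-y\|_2}{2\theta}.$$

Let the seed be an i.i.d. uniform sequence in a box in $\mathbb R^{d+1}$ that contains the regions under all the relevant densities. Define $R_\theta(x)$ as the first $d$ coordinates of the first point that falls under $F_x^2$. The outputs for $x$ and $y$ agree if the first point in the union of their regions lies in the intersection. This has probability $(1-\delta)/(1+\delta)\ge1-2\delta$.

For the second map, round each coordinate to a uniformly shifted grid of spacing $2\theta$. The disagreement probability is at most $\|x-y\|_1/(2\theta)\le\sqrt d\,\|x-y\|_2/(2\theta)$. □

### A.2 Missing Proof in Section 3.2

*Proof of Lemma 3.5.* Let $m=N/k$ and $\mathcal X=\frac12(\mathcal K-\mathcal K)$. Every $x\in\mathcal X$ lies in $\mathcal H$ and satisfies $\|x\|_{[k]}\le2\lambda\tau$.

**Step 1: A deterministic bound.** We claim that for all $x\in\mathcal X$ and $g_1,\dots,g_m\in\mathcal G$,
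$$\frac1m\sum_{i=1}^d|x_i|\Big(\sum_{t=1}^mg_{t,i}^2\Big)^{1/2}\le8\lambda^{3/2}\tau.\tag{3}$$

Put $k_l=2^lk$, and let $l^*\le\lambda$ be the least $l\ge1$ with $k_l\ge d$. Set $I_0=\varnothing$ and $I_{l^*}=[d]$. For $0<l<l^*$, let $I_l$ be the set that Lemma 3.4 gives for $x$ and $k_l$. The sets
$$J_l=I_{l+1}\setminus(I_0\cup\dots\cup I_l),\qquad0\le l<l^*,$$
partition $[d]$ and satisfy $|J_l|\le2\lambda k_l$. By monotonicity, $\|x_{J_l}\|_{[k_l]}\le\tau_l$, where $\tau_0=2\lambda\tau$ and $\tau_l=\tau$ for $l\ge1$.

Fix $l$. For each $t$, write $x_{J_l}\circ g_t=u_t+v_t$ with $\|u_t\|_1\le\tau_l$ and $\|v_t\|_2\le\tau_l\sqrt N/k_l$. The triangle inequality and Cauchy–Schwarz give
$$\sum_{i\in J_l}\Big(\sum_tx_i^2g_{t,i}^2\Big)^{1/2}\le\sum_t\|u_t\|_1+\Big(|J_l|\sum_t\|v_t\|_2^2\Big)^{1/2}\le m\tau_l\Big(1+\sqrt{\frac{2\lambda N}{mk_l}}\Big).$$
Since $mk_l\ge N$ and $\sum_l\tau_l\le3\lambda\tau$, summing over $l$ proves (3).

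When $k=N$ we have $m=1$, and maximizing (3) over $g_1$ gives $\|x\|\le8\lambda^{3/2}\tau$. This proves part 2.

**Step 2: The learner.** Let $\sigma(v)=\max_{h\in\mathcal K}\langle h,v\rangle$. Define $U_m=\sigma$ and
$$U_{t-1}(v)=\max_{g\in\mathcal G}\tfrac12\big[U_t(v+2g)+U_t(v-2g)\big].$$
By induction, each $U_t$ is convex and satisfies $U_t(v+v')\le U_t(v)+\sigma(v')$. Its subgradients therefore lie in $\mathcal K$.

Start from $v_0=0$. At step $t$, choose $h_t\in\partial U_t(v_{t-1})$. Take a subgradient $g_t\in\mathcal G$ of the $t$-th loss at $h_t$, and set $v_t=v_{t-1}-g_t$. Writing $v=v_{t-1}$, the subgradient inequality and convexity give
$$\begin{aligned}\langle h_t,g_t\rangle+U_t(v_t)&\le U_t(v+g_t)+U_t(v-g_t)-U_t(v)\\&\le\tfrac12\big[U_t(v+2g_t)+U_t(v-2g_t)\big]\le U_{t-1}(v).\end{aligned}$$
Summing over $t$ yields $\max_{h\in\mathcal K}\sum_t\langle h_t-h,g_t\rangle\le U_0(0)$. Each $h_t$ is independent of the $t$-th example. By convexity, $\frac1m\sum_th_t$ therefore has expected excess risk at most $U_0(0)/m$ over $\mathcal K$.

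**Step 3: Bounding $U_0(0)$.** Unrolling the recursion gives $U_0(0)=2\,\mathbb E\,\sigma(Z)$, where $Z=\sum_t\xi_t\tilde g_t$. Here the $\xi_t$ are independent uniform signs, and $\tilde g_t\in\mathcal G$ is a function of $\xi_1,\dots,\xi_{t-1}$. Since $\mathbb EZ=0$,
$$U_0(0)\le4\,\mathbb E\max_{x\in\mathcal X}\sum_i|x_i||Z_i| .$$

Let $V_i=\sum_t\tilde g_{t,i}^2\le m$. The inequality $\cosh u\le e^{u^2/2}$ implies $\mathbb E\exp(\eta Z_i-\eta^2V_i/2)\le1$ for every real η. Taking $\eta=\pm A/s$ gives
$$\mathbb P\big[|Z_i|>As,\ V_i\le s^2\big]\le2e^{-A^2/2}.$$
Set $A=4\sqrt\lambda$, and take a union bound over $i\in[d]$ and $s\in\{2^{-\lambda},2^{-\lambda+1},\dots,2^\lambda\}$. With probability at least $1-2^{-\lambda}$,
$$|Z_i|\le A\big(2\sqrt{V_i}+2^{-\lambda}\big)\quad\text{for all }i.$$
On the remaining event, $\sum_i|x_i||Z_i|\le dm$. Using (2) and (3), we conclude that
$$\frac{U_0(0)}m\le4A\big(16\lambda^{3/2}\tau+\tau\big)+4\tau\le C\lambda^2\tau .\qquad\square$$

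### A.3 Missing Proofs in Section 3.4

Let Φ be the standard normal distribution function. Standard Gaussian vectors $X,X'$ are *ν-correlated* if they are jointly Gaussian with $\mathbb E[X'X^\top]=\nu I$.

We use Borell's theorem (Borell, 1985; see Mossel et al., 2010) in the following form. Let $\nu\in[0,1]$, and let $p:\mathbb R^k\to[0,1]$ have Gaussian mean $1-\Phi(t)$. Then
$$\mathbb E[p(X)p(X')]\le\mathbb P[Y\ge t,\ Y'\ge t],$$
where $Y,Y'$ are ν-correlated standard Gaussian scalars.

**Lemma A.1.** *Let $X,X'\in\mathbb R^k$ be ν-correlated, with $0\le\nu<1$. If $p:\mathbb R^k\to[0,1]$ has Gaussian mean $a\le e^{-k/4}$, then*
$$\mathbb E\big[p(X)(1-p(X'))\big]\ge c\,a\min\big\{1,\sqrt{k(1-\nu)}\big\}.$$

*Proof.* Assume $a>0$ and write $a=1-\Phi(t)$. Since $a<0.78$, we have $t\ge-1$. By Borell's theorem, the left side is at least $\mathbb P[Y\ge t,\ Y'<t]$.

Write $Y'=\nu Y+\eta W$, where $\eta=\sqrt{1-\nu^2}$ and $W$ is an independent standard Gaussian. Note that $\nu t\le t+(1-\nu)\le t+\eta$. So if $t\le Y\le t+\eta$ and $W<-2$, then $Y'<t$.

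The normal hazard rate $H=\Phi'/(1-\Phi)$ is increasing, so
$$\mathbb P[t\le Y\le t+\eta]\ge a\big(1-e^{-\eta H(t)}\big).$$
For $t\ge-1$ we have $H(t)\ge c(1+|t|)$ and $\ln(1/a)\le C(1+|t|)^2$. Thus $H(t)\ge c\sqrt k$. Multiply by $\Phi(-2)$ and use $\eta\ge\sqrt{1-\nu}$. □

*Proof of Proposition 3.9.* A learner can ignore examples, so $\mathcal R_\rho(n)$ is nonincreasing in $n$. By increasing $n$ to $\lceil m^2r/\rho^2\rceil$ if necessary, we may assume $\rho^2n\ge m^2r$. Set
$$k=mr,\qquad q=\lceil6n/m\rceil,\qquad s=\frac{\rho_0}{\rho}\sqrt{\frac kq},$$
where $\rho_0\le1/10$ is fixed in Step 3. Then $s\le1$ and $s\ge\rho_0m\sqrt r/(\rho\sqrt{7n})$. It suffices to prove a lower bound of $c\gamma s$.

**Step 1: The instance.** An example is a pair $(j,b)$ with $j\in[m]$ and $b\in\{\pm1\}^{I_j}$. Its loss is
$$\ell(h,(j,b))=\frac\gamma r\sum_{i\in I_j}\Big|\frac{h_i}{x_i}-b_i\Big| .$$
This loss is convex. It is 1-Lipschitz because $\gamma/(r|x_i|)\le|g_{j,i}|$ on $I_j$ and $\mathcal G$ is sign-invariant.

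Draw $\mu\sim\mathcal N(0,s^2I)$, indexed by the $k$ coordinates of the array. Under $\mathcal D_\mu$, the index $j$ is uniform, and the $b_i$ are the signs of independent $\mathcal N(\mu_i,1)$ variables. Thus $\mathbb Eb_i=\beta_i:=2\Phi(\mu_i)-1$.

The function $u\mapsto\mathbb E|u-b_i|$ has minimum $1-|\beta_i|$ at $u=\mathrm{sign}(\mu_i)$, and is at least 1 whenever $u\mu_i\le0$. By sign invariance, some point of $\mathcal H$ attains all these minima at once. Define the *pattern* of $h$ by $o_i=\mathrm{sign}(h_i/x_i)$, with $\mathrm{sign}(0)=1$. Then
$$L_{\mathcal D_\mu}(h)-\min_{\mathcal H}L_{\mathcal D_\mu}\ge\frac\gamma k\sum_i|\beta_i|\,\mathbf 1[o_i\ne\mathrm{sign}(\mu_i)].\tag{4}$$

**Step 2: Reduction to Gaussian observations.** Fix a ρ-replicable learner. Generate its sample by reading, for each coordinate $i$, from an i.i.d. sequence of $\mathcal N(\mu_i,1)$ variables. By a Chernoff bound, some index $j$ is drawn more than $q$ times with probability at most
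$$m2^{-q}\le m/q\le\rho^2/6 .$$
On that event, replace the learner's pattern by a fixed one. The modified patterns of two runs differ with probability at most $2\rho$.

Let $X_i$ be the mean of the first $q$ variables for coordinate $i$. The deviations of those variables from their mean, and the drawn indices, are independent of $(\mu,X)$. So, given the seed and $(\mu,X)$, the modified pattern equals $o$ with a probability $p_o(X)$ that does not depend on μ.

For two runs with the same μ, the vectors $X$ and $X'$, once standardized, are ν-correlated with $1-\nu=1/(1+qs^2)$. Since $\rho\le\rho_0$,
$$k(1-\nu)=\frac{k}{1+k\rho_0^2/\rho^2}\ge\frac{\rho^2}{2\rho_0^2}.\tag{5}$$

**Step 3: Many signs must be wrong.** Call a pattern *accurate* if it differs from $\mathrm{sign}(\mu)$ in at most $k/25$ places. By the entropy bound for binomial tails, any fixed pattern is accurate with probability at most $e^{-k/2}$.

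For a fixed seed, call $o$ *heavy* if $\mathbb E\,p_o(X)>e^{-k/4}$, and *light* otherwise. There are at most $e^{k/4}$ heavy patterns. So the modified pattern is both heavy and accurate with probability at most $e^{-k/4}<0.78$.

Suppose the modified pattern is accurate with probability at least $0.9$. It is then light with probability at least $0.12$. Given the seed, the disagreement probability is
$$\sum_o\mathbb E\big[p_o(X)(1-p_o(X'))\big].$$
Apply Lemma A.1 to each light pattern, use (5), and average over the seed. The disagreement probability is at least $c_1\rho/\rho_0$, for a universal $c_1$ that does not depend on $\rho_0$. Choosing $\rho_0=\min\{1/10,c_1/3\}$ makes this at least $3\rho$, which contradicts Step 2.

Hence the unmodified pattern is inaccurate with probability at least $0.1-\rho^2/6\ge0.09$. In expectation it has at least $0.0036k$ wrong signs.

**Step 4: Excess risk.** The expected number of coordinates with $|\mu_i|<s/1000$ is at most $k/1000$. Every other coordinate has $|\beta_i|\ge s/2000$, and in expectation at least $k/400$ of those have the wrong sign. By (4), the expected excess risk, averaged over μ, is at least $c\gamma s$. The same bound therefore holds for some fixed μ. □

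### A.4 Missing Proofs in Section 3.5

*Proof of Corollary 3.10.* Write $k=mr$. Averaging over permutations shows that the dual norm of $\mathbf 1_r$ is $r/\|\mathbf 1_r\|$. So $x=\mathbf 1_k/\|\mathbf 1_k\|_{\mathcal H}$, together with vectors $g_j$ equal to $\|\mathbf 1_r\|/r$ on $I_j$ and zero elsewhere, forms an array with $\gamma=\|\mathbf 1_r\|/\|\mathbf 1_k\|_{\mathcal H}$.

Conversely, consider any $(m,r,\gamma)$-array. By monotonicity and the triangle inequality, fewer than $k/3$ coordinates of $x$ exceed $3/\|\mathbf 1_k\|_{\mathcal H}$ in absolute value. Similarly, fewer than $r/3$ coordinates of each $g_j$ exceed $3\|\mathbf 1_r\|/r$. Some coordinate of the array obeys both bounds, so $\gamma\le9\|\mathbf 1_r\|/\|\mathbf 1_k\|_{\mathcal H}$.

The rows of Table 1 follow by maximization. Rounding the parameters to integers changes only constants.

- For $B_p$ with the $\ell_p$ norm, take $r=\lfloor d/m\rfloor$. The expression becomes $m^{-1/p}\min\{1,\sqrt{md/N}\}$. It is maximized at $m=1$ if $p\le2$, and at the point of $[1,d]$ nearest to $N/d$ if $p\ge2$.
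- For $B_p$ with the $\ell_2$ norm, $m=1$ is best for each $k$. This gives $\min\{k^{1/2-1/p},k^{1-1/p}/\sqrt N\}$, which is maximized at $k=\min\{d,N\}$.
- For $B_2$ with the $\ell_\infty$ norm, $r=1$ is best for each $k$. This gives $\min\{k^{-1/2},\sqrt{k/N}\}$, which is maximized at $k=\min\{d,\sqrt N\}$.
- For $B_\infty\cap sB_1$, the ratio of norms is $\gamma=\max\{s,r\}/\max\{s,k\}\le1$, and $\gamma m\sqrt r\le\max\{s,\sqrt d\}$. The choices $(m,r)=(s,1)$ and $(1,d)$ give the matching lower bound. □

*Proof of Corollary 3.11.* We first show that a learner for $\mathcal H$ gives a learner for any nonempty compact convex $\mathcal K\subseteq\mathcal H$, with twice the excess risk and the same replicability. Replace each loss $f$ on $\mathcal K$ by
$$\tilde f(h)=\tfrac12\big(\bar f(h)+\mathrm{dist}(h,\mathcal K)\big),$$
where distance is measured in $\|\cdot\|$. This function is convex and 1-Lipschitz, and it equals $f/2$ on $\mathcal K$. If $P(h)$ is a fixed choice of nearest point in $\mathcal K$, then $f(P(h))\le2\tilde f(h)$. So we run the given learner on the new losses and apply $P$ to its output.

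For part 2, the risk varies by at most 2 on $\mathcal H$. The construction above gives an ε-solver for $L_{\mathcal D}/2$, and Theorem 3.3 applies with $\kappa\le d^{3/2}$.

For part 1, we use the quotient-of-subspace theorem (Milman, 1985). It provides a subspace $E\subseteq\mathbb R^d$, an integer $k\ge d/2$, and a linear map $Q:E\to\mathbb R^k$ such that
$$c_2B_2\subseteq Q(\mathcal H\cap E)\subseteq B_2$$
for a universal $c_2>0$. Let $\mathcal K=\{h\in\mathcal H\cap E:\|Qh\|_2\le c_2\}$, so that $Q(\mathcal K)=c_2B_2$. Composing with $Q$ turns Euclidean 1-Lipschitz convex losses on $c_2B_2$ into admissible losses on $\mathcal K$. A replicable learner for $\mathcal H$ therefore gives one for $c_2B_2\subset\mathbb R^k$ with at most twice the excess risk. That Euclidean problem has a $(1,k,c_2)$-array, and Proposition 3.9 completes the proof. □
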